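# A Hard Phase for Stable Algorithms in Finite-Horizon Route Coordination on Random Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeung's cavity study of vehicles on space-time networks suggested a regime in which coordinated routes exist but are hard to find. We prove that such a regime exists for stable algorithms, when vehicles with random trips depart together and must arrive within a horizon $T$. On random graphs with $N$ nodes and degree $(\ln N)^5\le K\le N^{o(1/\ln\ln N)}$, with $\ln K-(\ln N)/T\to x>0$, we determine two thresholds $\rho_a<\rho_c$ exactly. Up to $o(N)$ vehicles, the network can serve $\rho_cN$, whereas greedy search serves $\rho_aN$. The ratio tends to 2 as $x\to0$. The lower threshold is attained by an algorithm in which changing one trip reroutes $N^{o(1)}$ vehicles on average. In every algorithm that exceeds it, changing one trip reroutes a positive fraction of all vehicles on average. We also prove a gap arbitrarily close to a factor 2 on random regular graphs of sufficiently large fixed degree, with $\Theta(N/\ln N)$ vehicles and along suitable sequences of $N$.

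## I. Introduction

A fleet of automated vehicles can be routed one vehicle at a time, or all routes can be optimized together. Joint optimization should make better use of the roads. But demand keeps changing, and a plan is of limited use if one new trip forces the whole fleet to be rerouted. It is therefore natural to ask how much coordination can gain, and how much of that gain survives if the plan must respond mildly to changes.

Yeung [1] studied this problem with the cavity method, building on work on static disjoint paths [2]. His message-passing algorithm on the space-time network saved up to 15% of travel time over multi-start greedy search. For period two he also found an instability of the replica-symmetric solution, and read it as the onset of an algorithmically hard phase. The rigorous work we know of concerns worst-case hardness [3,4] or orders of magnitude on random graphs and expanders [5–7]. It does not establish a hard phase for random trips.

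In this paper, we establish such a phase in the finite-horizon version of the model. For random graphs of degree between $(\ln N)^5$ and $N^{o(1/\ln\ln N)}$, and a horizon close to the typical distance, we find the asymptotic capacity (Theorem 1). We also find the exact point at which the sensitivity of the best algorithm to one trip jumps from $N^{o(1)}$ to order $N$ (Theorems 2 and 3). Exponentially many greedy restarts do not pass this point. Without a horizon, and if $\ln K=o(\sqrt{\ln N})$, one greedy pass already minimizes the mean delay asymptotically (Theorem 4). The hard phase persists at large fixed degree, along suitable network sizes (Theorem 5).

The hardness proofs use the overlap gap method of Gamarnik and Sudan [8], in the many-solution form of Rahman and Virág [9] and Wein [10], with a correlation argument of Huang and Sellke [11]. Li and Schramm [12] showed that even the shortest path problem has an overlap gap when the *graph* is perturbed. We therefore perturb only the trips, and allow unlimited computation on the graph. The main difficulty is that all time layers use the same edges. Different routes are dependent, and waiting creates many routes from a single spatial path.

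## II. Problem formulation

Let $G$ be a graph on $N$ nodes. Vehicle $\nu=1,\dots,M$ has a *trip* $(O_\nu,D_\nu)$, and the trips are independent uniform pairs of nodes. A *route* is a sequence $X(0),\dots,X(\tau)$ from $O_\nu$ to $D_\nu$, with *travel time* $\tau\le T$, in which each step follows an edge or waits. It occupies the space-time nodes $(X(t),t)$ for $0<t<\tau$. A *plan* gives routes to some of the vehicles, which it *serves*, so that no space-time node is occupied twice. Let $\Theta$ be the largest number of vehicles served by a plan.

This is the model of [1, Sec. II] with simultaneous departures and two changes. Vehicles may be left unserved, and they are off the road at the instants of departure and arrival, so trips may share endpoints. The constraint of one vehicle per directed link follows from the node constraint for routes of at least two steps.

The *path* of a route is its loop erasure. Put $v_0=X(0)$, let $t_i$ be the last time the route visits $v_i$, and put $v_{i+1}=X(t_i+1)$ until $t_\ell=\tau$. The path is $v_0,\dots,v_\ell$, and its *timing* is $\{t_1,\dots,t_{\ell-1}\}$.

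An *algorithm* maps $G$, the trips and an independent random seed to a set of (vehicle, route) pairs. There is no bound on its running time. The *distance* between two outputs is the number of vehicles whose sets of paths differ, so a change of timing alone does not count. In the spirit of [13], the *sensitivity* $S$ is the expected distance between the outputs before and after the trip of a uniformly chosen vehicle is resampled. The graph and the seed stay the same. An algorithm is *stable* if $S=o(M)$.

Except in Theorem 5 and Appendix B, $G$ is a uniform $K$-regular graph or $G(N,p)$ with $p=K/N$, and

$$K\ge(\ln N)^5,\qquad \ln K=o\Big(\frac{\ln N}{\ln\ln N}\Big),\qquad \ln K-\frac{\ln N}{T}\to x\in(0,\infty),\qquad M=\lfloor\rho N\rfloor,\tag{1}$$

with $\rho\in(0,1]$ fixed. Write $T_0=\ln N/\ln K$. Then $\ln\ln N\ll T\ll\ln N$ and

$$T=T_0\Big(1+\frac{x+o(1)}{\ln K}\Big),\qquad \Lambda:=\frac{K^T}{N}=e^{(x+o(1))T}.\tag{2}$$

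We write "whp" for probability tending to one. Trips are *dispersed* if no node is an endpoint of more than $\ln N$ of them, which holds whp.

For $\min(K,N-K)\gg\ln^4N$, the regular graph can be coupled to lie whp between two binomial graphs with $p=(1\pm o(1))K/N$ [14]. This change of $p$ does not affect $x$. Our statements about the existence or absence of routes are monotone in $G$, so we prove them for $G(N,p)$. Whp that graph has the following properties.

- **(G1)** All degrees are $(1+o(1))K$.
- **(G2)** For fixed small $\varepsilon>0$, every set $U$ with $|U|\le\varepsilon N/K$ has at least $(1-\varepsilon)K|U|$ neighbors.
- **(G3)** $\|A-pJ\|=O(\sqrt K)$, where $A$ is the adjacency matrix and $J$ is the all-ones matrix.

The first two follow from Chernoff and union bounds, and the third is in [15].

We also use a counting rule, proved by induction. Suppose objects are built by successive choices. Whatever the past, let the $i$th choice have at most $k_i$ options that use no new edge and at most $k_i'$ options that use one new edge. Then the expected number of objects contained in $G$ is at most the product of the *weights* $k_i+pk_i'$.

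## III. Analytical solution

Define

$$\varphi(r)=-\frac1r\int_0^r\ln(1-y)\,dy=1+\frac{(1-r)\ln(1-r)}r,$$

which increases from 0 to 1 on $(0,1]$. The two thresholds are

$$\rho_a=1-e^{-x},\qquad \rho_c=\varphi^{-1}(\min\{x,1\}).\tag{3}$$

We have $\rho_a<\rho_c$ for every $x>0$, and $\rho_c/\rho_a\to2$ as $x\to0$.

Heuristically, a trip has about $e^{xT}$ routes, and a fraction $(1-y)^T$ of them avoid $yN$ other vehicles. The last vehicle can be added if $x+\ln(1-\rho)>0$. The fleet as a whole needs only the average of $x+\ln(1-y)$ over $y\le\rho$ to be positive.

**Theorem 1.** *Under (1), $\Theta/N\to\min\{\rho,\rho_c\}$ in probability.*

By (2), the upper bound follows from a bound on travel times.

**Lemma 1.** *Fix $0<r<\rho$ and a small $\delta>0$. Whp every plan serving $\lfloor rN\rfloor$ vehicles, with any horizon, has mean travel time at least $T_0(1+(\varphi(r)-2\delta)/\ln K)$.*

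*Proof.* Let $T'=\lfloor(1-\delta/2)T_0\rfloor$. Assume (G1) and that the trips are dispersed. A trip has its endpoints within distance $T'$ with probability at most $N^{-\delta/2+o(1)}$, so whp there are at most $N^{1-\delta/4}$ such trips. Remove them from a plan that violates the lemma. There remain $n=(r+o(1))N$ vehicles, all on the road at times $1,\dots,T'$, with

$$\sum_\nu\tau_\nu\ln K\le n\ln N+n(\varphi(r)-\delta)T_0.$$

We count these plans. The vehicles and their travel times can be chosen in $e^{o(NT_0)}$ ways, and the starting nodes in $N^n$ ways. Choose the first $T'$ steps in order of time. The edges used so far have maximum degree $O(\ln N)$. A vehicle that must avoid $i$ others therefore has weight at most $p(N-i)+O(\ln N)$, and one time step has total weight at most $K^ne^{-n\varphi(r)+o(N)}$. Each later step has at most $(1+o(1))K$ options by (G1). The endpoints match the trips with probability $N^{-2n}$. The expected count is thus at most

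$$\exp\Big(\sum_\nu\tau_\nu\ln K-n\ln N-n\varphi(r)T'+o(NT_0)\Big)\le e^{-(\delta/2-o(1))nT_0}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* We combine a second moment bound with concentration, as Frieze did for independent sets [16]. Fix $r<\min\{\rho,\rho_c\}$ and keep the first $n=\lfloor rN\rfloor$ vehicles. Put $\beta=e^{\varphi(r)}<e^x$ and $\Delta=3\ln N$.

Let $X_\nu(0)=O_\nu$ and $X_\nu(T)=D_\nu$. For $0<t<T$, let the maps $\nu\mapsto X_\nu(t)$ be independent uniform injections into the nodes. Let $E(X)$ be the graph of the pairs $\{X_\nu(t-1),X_\nu(t)\}$ that are not loops. If $E(X)\subseteq G$, then $X$ is a plan. For dispersed trips, $E(X)$ has maximum degree at most $\Delta$.

Let $W_\nu$ count the $T$-step walks from $O_\nu$ to $D_\nu$ in $E(X)$. Call $X$ *clean* if $W_\nu\le1$ for all but $\sqrt N$ vehicles. To see that this is typical, condition on all vehicles except $\nu$, and suppose that their edges form a graph $R$ of maximum degree at most $\Delta$. The nodes $X_\nu(0),\dots,X_\nu(T)$ are independent, each uniform on at least $(1-r)N$ nodes. Since $\Delta^T\le N^{1/5+o(1)}$, they are pairwise at $R$-distance greater than $T$, except with probability at most $N^{-4/5+o(1)}$. When they are, a walk counted by $W_\nu$ must use all $T$ edges of $\nu$ in order, so $W_\nu=1$. By Markov's inequality, whp the trips are dispersed and $X$ is clean with conditional probability at least $1/2$. Fix such trips.

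Let

$$Z=\mathbb E_X\big[\mathbf 1(X\text{ clean})\,p^{-|E(X)|}\,\mathbf 1(E(X)\subseteq G)\big].$$

Then $\mathbb EZ\ge1/2$. With $X'$ an independent copy of $X$, the moment $\mathbb EZ^2$ is at most the maximum over clean $X$ of

$$\mathbb E_{X'}\,p^{-|E(X)\cap E(X')|}\le\mathbb E_{X'}\prod_{\nu,t}\Big(1+p^{-1}\mathbf 1\big[\{X'_\nu(t-1),X'_\nu(t)\}\in E(X)\big]\Big).\tag{4}$$

Expand the product. Any $k\le n$ prescribed positions in one time layer have probability at most $1/[N(N-1)\cdots(N-k+1)]\le(\beta/N)^k$. With this bound, the expansion factorizes over vehicles.

For one vehicle, a proper subset of its $T$ steps splits into maximal runs of consecutive steps. A run of $k$ steps that touches time $0$ or $T$ has $k$ random positions and at most $\Delta^k$ placements in $E(X)$. Any other run has $k+1$ random positions and at most $N\Delta^k$ placements. In both cases it contributes at most $(\beta^2\Delta/K)^k$. The full set of steps contributes at most $W_\nu p^{-T}(\beta/N)^{T-1}$. Hence

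$$\mathbb EZ^2\le\max_{X\text{ clean}}\prod_\nu\Big[\big(1+\beta^2\Delta/K\big)^T+W_\nu\beta^T/\Lambda\Big].$$

Here $T\Delta/K=O(\ln^{-3}N)$ and $\beta^T/\Lambda=(\ln N)^{-\omega(1)}$. Each of the at most $\sqrt N$ exceptional factors is at most $N$. Therefore

$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\exp(-o(N/\ln^2N)).$$

Let $\Theta_n$ be the largest number of these $n$ vehicles that can be served. At most $2\ln N$ routes of a plan visit any one node, so changing the edges at one node changes $\Theta_n$ by at most $2\ln N$. The bounded differences inequality gives

$$\mathbb P(|\Theta_n-\mathbb E\Theta_n|\ge\varepsilon N)\le2\exp\big(-\varepsilon^2N/(2\ln^2N)\big).$$

This is smaller than $\mathbb P(\Theta_n=n)$. Thus $\mathbb E\Theta_n\ge n-\varepsilon N$, and whp $\Theta_n\ge n-2\varepsilon N$. $\square$

## IV. Optimization algorithms

A *greedy pass* takes the vehicles in an order independent of the trips. It gives each one a fastest route that avoids the earlier routes, and skips the vehicle if there is none. Ties are broken without looking at later trips. This is prioritized planning [17]. Apart from the skipping, it is one start of the multi-start search in [1].

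The *priority algorithm* gives independent uniform labels to all (vehicle, route) pairs. It scans them in order of label, and accepts a pair if the vehicle is still unserved and the route is still free. Under (G1) it can list all routes, and it runs in time $N^{2+o(1)}$.

**Theorem 2.** *Under (1), each of these algorithms serves at least $(\min\{\rho,\rho_a\}-o(1))N$ vehicles whp. The priority algorithm has sensitivity at most $e^{(x+o(1))T}=N^{o(1)}$.*

**Lemma 2.** *Fix $r<\rho_a$. Whp the following holds uniformly for all node sets $F_1,\dots,F_{T-1}$ of size at least $(1-r)N$. All but $o(N^2)$ pairs of nodes are joined by a $T$-step walk that lies in $F_t$ at each time $0<t<T$.*

*Proof.* Put $f=1-r$ and choose $\varepsilon>0$ with $x+\ln(f-4\varepsilon)>0$. Let $F_0$ be the set of all nodes and $R_{T-1}=F_{T-1}$. Going backward in time, let $R_t$ consist of the nodes of $F_t$ with at least $(f-2\varepsilon)K$ neighbors in $R_{t+1}$. By (G3), $\|(A-pJ)\mathbf 1_{R_{t+1}}\|^2=O(KN)$. Induction gives

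$$|R_t|\ge|F_t|-O(N/K)\ge(f-\varepsilon)N.$$

If $U\subseteq R_t$ and $|U|\le\varepsilon N/K$, then at most $(1-f+3\varepsilon)K|U|$ edges lead from $U$ to nodes outside $R_{t+1}$. By (G2), $U$ has at least $g|U|$ neighbors in $R_{t+1}$, where $g=(f-4\varepsilon)K$. So from any node of $R_0$ we can reach, at time $T-1$, a set $U$ with

$$|U|\ge\min\{g^{T-1},\,g\lfloor\varepsilon N/K\rfloor\}=\omega(N/K).$$

By (G3), the set $U'$ of nodes with no neighbor in $U$ satisfies $|U||U'|=O(N^2/K)$. Thus $|U'|=o(N)$. $\square$

*Proof of Theorem 2.* In either algorithm, removing an unserved vehicle $\nu$ leaves the output unchanged. The output without $\nu$ is independent of the trip of $\nu$, and $\nu$ is unserved only if that output blocks all its routes. For $r<\rho_a$, Lemma 2 therefore gives

$$\mathbb P(\nu\text{ is unserved and at most }rN\text{ vehicles are served})=o(1).\tag{5}$$

Summing over $\nu$ and applying Markov's inequality proves the first claim.

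The priority algorithm computes the random-order greedy independent set of a conflict graph. Its vertices are the (vehicle, route) pairs, and two are adjacent if they share a vehicle or a space-time node. Censor-Hillel, Haramaty and Karnin [18, Theorem 1] proved that inserting or deleting one vertex of any graph changes the status of at most one other vertex in expectation. Resampling a trip deletes its old routes and inserts its new ones. Under (G1), which fails with probability $N^{-\omega(1)}$, a random trip has at most $e^{(x+o(1))T}$ routes on average. This proves the second claim. $\square$

## V. Results

### A. The hard phase

By Theorem 1, almost all vehicles can be served when $\rho_a<\rho<\rho_c$. Our main result shows that no stable algorithm serves them.

**Theorem 3.** *Assume (1), and fix $r>\rho_a$ and $\sigma>0$. There is $c>0$ such that, for large $N$, every algorithm that outputs a plan serving at least $rN$ vehicles with probability at least $\sigma$ has sensitivity $S\ge cM$.*

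The obstruction is the following structure. Fix $\delta\in(0,1/4)$, an integer $m\ge1$ and a target $n\ge2\delta M$. Take a list of $Q=\lceil3mM/\delta\rceil$ independent uniform trips, distinguished by their positions on the list. A *chain* is a sequence of plans $Y_0,\dots,Y_m$ with two properties.

1. Each plan serves a dispersed set of between $n$ and $M$ trips from the list.
2. For $k\ge1$, between $\delta M$ and $2\delta M$ of the (trip, path) pairs of $Y_k$ are *fresh*, meaning that they occur in none of $Y_0,\dots,Y_{k-1}$.

The other pairs are *old*. Call $G$ *rigid* if, given $G$, the list admits a chain with probability at most $3e^{-M}$.

**Proposition 1.** *Assume (1), and let $n=rN$ with $\rho_a<r\le\rho$. For suitable constants $\delta$ and $m$, whp $G$ is rigid.*

Appendix A proves this. Theorem 3 then follows from the next lemma, which does not use (1).

**Lemma 3.** *Suppose $M\to\infty$, $M\le N$, and whp $G$ is rigid. An algorithm that outputs a plan serving at least $n$ vehicles with probability at least $\sigma$ has $S\ge cM$ for large $N$, where $c=c(\sigma,\delta,m)>0$.*

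*Proof.* Call an instance *successful* if its trips are dispersed and the output is a plan serving at least $n$ vehicles. With probability at least $\sigma/2-o(1)$ over the graph and the seed, $G$ is rigid and the successful instances have measure $s\ge\sigma/3$. Fix such a graph and seed. It suffices to bound the conditional sensitivity, which we again call $S$.

Consider the stationary Markov chain on instances in which one step repeats the following $b$ times: choose a uniform vehicle and resample its trip. The constant $b$ is chosen below. The kernel is a power of an average of orthogonal projections, so it is symmetric and positive semidefinite. Both ends of a step are therefore successful with probability at least $s^2$.

Call a step *good* if both ends are successful and the outputs are within distance $\delta M/2$. By the triangle inequality and Markov's inequality, a step is good with probability

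$$w\ge s^2-2bS/(\delta M).$$

Suppose $S\le\sigma^2\delta M/(36b)$, so that $w\ge\sigma^2/18$. Run $m$ epochs of $j=2\lceil M/(\delta b)\rceil$ steps each. Let $W$ be the kernel restricted to good steps. It is symmetric and $mj$ is even, so the spectral theorem and Jensen's inequality give

$$\mathbb P(\text{all steps are good})=\langle1,W^{mj}1\rangle\ge w^{mj}\ge e^{-M/2},\tag{6}$$

provided $b=b(\sigma,\delta,m)$ is large.

An epoch misses more than $\delta M$ vehicles with probability at most $2^M(1-\delta)^{2M/\delta}\le e^{-M}$. The whole run draws at most $Q$ independent trips. Suppose that all steps are good and no epoch misses that many vehicles. We extract a chain.

Let $Y_0$ be the first output. Suppose $Y_k$ has been chosen by the end of epoch $k$. From then on, follow the number of pairs in the current output that are fresh relative to $Y_0,\dots,Y_k$. It starts at zero and rises by at most $\delta M/2+b\le\delta M$ per step. At the end of epoch $k+1$ it is at least $n-\delta M\ge\delta M$, since all but $\delta M$ trips have been replaced. Take $Y_{k+1}$ to be the first output for which it reaches $\delta M$.

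Thus $\mathbb P(\text{all steps are good})\le(m+3)e^{-M}$, which contradicts (6). $\square$

As in [11,19], this excludes low-degree algorithms. Let $f$ be a vector indexed by (vehicle, route) pairs, with $\mathbb E\|f\|^2=O(M)$. Let each coordinate be a sum of functions of at most $d$ trips, with arbitrary dependence on $G$. Output the coordinates that exceed a common threshold, drawn uniformly from $[1/2,1]$.

If $f'$ is the vector after one trip is resampled, the Efron–Stein decomposition gives $\mathbb E\|f-f'\|^2\le(2d/M)\mathbb E\|f\|^2=O(d)$. Coordinate $i$ changes status with probability at most $4|f_i-f_i'|(|f_i|+|f_i'|)$. By Cauchy–Schwarz, $S=O(\sqrt{dM})$. So every such algorithm of degree $d=o(M)$ is stable.

### B. Greedy search and travel time

**Theorem 4.** *(a) Assume (1) and fix $r>\rho_a$. There is $c>0$ such that whp none of $e^{cNT}$ greedy passes in random orders serves $rN$ vehicles.*

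*(b) Let $K\ge(\ln N)^5$, $\ln K=o(\sqrt{\ln N})$ and $\rho<1$, and impose no horizon. Whp one greedy pass, which skips very slow vehicles, serves $M-o(N)$ vehicles with mean travel time*

$$T_0+(\varphi(\rho)+o(1))\,T_0/\ln K.$$

*No plan serving $M-o(N)$ vehicles improves the constant $\varphi(\rho)$.*

*Proof.* (a) Choose $\delta,\varepsilon>0$ so that $f=1-r+2\delta$ satisfies $x+(1-\varepsilon)\ln f<0$. Let $T'=\lfloor(1-\varepsilon)T\rfloor$, and call a trip *short* if its endpoints are within distance $T'$. Fix $G$ satisfying (G1) and (G3). A trip is short with probability $e^{-\omega(T)}$, so more than $\delta N$ trips are short with probability $e^{-\omega(NT)}$.

Pause one pass when it has served $\lceil(r-\delta)N\rceil$ vehicles. Unless more than $\delta N$ of them are short, the sets $F_t$ of free nodes have size at most $fN$ for $1\le t\le T'$. By (G3), the $F_t\times F_{t+1}$ block of $A+I$ has norm at most $(f+o(1))K$. So at most $NK^Tf^{(1-\varepsilon)T}e^{o(T)}$ walks of $T$ steps, with waiting allowed, stay free through time $T'$.

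A later trip can be served only if it is short or is joined by such a walk. These events are conditionally independent, and each has probability $e^{-\Omega(T)}$. Hence $\delta N-1$ of them occur with probability $e^{-\Omega(NT)}$. Take a union bound over the passes.

(b) For the lower bound, apply Lemma 1 to the fastest $\lfloor rN\rfloor$ vehicles and let $r\uparrow\rho$. For the upper bound, put

$$T(z)=\lceil\ln N/(\ln K-z)\rceil=T_0+(z+o(1))T_0/\ln K.$$

The rounding is negligible because $\ln K=o(T_0)$. Skip any vehicle that cannot arrive by time $T(1-\ln(1-\rho))$. For fixed $y\le\rho$ and $\varepsilon\in(0,1)$, Lemma 2 shows that whp all but $o(N)$ of the first $yN$ vehicles arrive by time $T(\varepsilon-\ln(1-y))$. Sum over a fine grid of $y$ and let $\varepsilon\to0$. $\square$

Total travel time is the cost used in [1] when waiting and moving cost the same. In the range of (b), coordination therefore saves a vanishing fraction even of the delay beyond $T_0$. Its advantage comes from the common horizon.

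### C. Fixed degree

At fixed degree, we prove the same phenomenon with of order $N/\ln N$ vehicles.

**Theorem 5.** *For every $\varepsilon>0$ there is $a_0$ such that the following holds for every $a\ge a_0$ and every fixed $K\ge K_0(\varepsilon,a)$. Let $G$ be a uniform $K$-regular graph, and let $N,T\to\infty$ with*

$$K(K-1)^{T-1}/N\to e^a.$$

*Put $n_*=aN/T$ and $M=\lfloor yn_*\rfloor$, with $y\in[1/2,3]$ fixed.*

1. *Whp $|\Theta/n_*-\min\{y,2\}|\le\varepsilon$.*
2. *A polynomial-time algorithm of sensitivity $O(1)$ serves at least $(\min\{y,1\}-\varepsilon)n_*$ vehicles in expectation.*
3. *Every algorithm that outputs a plan serving at least $(1+\varepsilon)n_*$ vehicles, with probability bounded away from zero, has sensitivity $\Omega(M)$.*

The proof is in Appendix B.

## VI. Summary

In the regimes studied here, coordination under a common horizon can serve up to twice as many vehicles as greedy search. Asymptotically, none of this gain is available to a stable algorithm. This gives a rigorous version of the hard phase proposed in [1].

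We have not excluded unstable polynomial-time algorithms. For message passing, our results say only that it either fails to beat the greedy threshold or is sensitive to single trips on the scale of the whole fleet. Our existence results allow a small fraction of unserved vehicles. Serving every vehicle remains open, as do the periodic model and the degree $K=3$ simulated in [1].

## Appendix A: Absence of chains

We prove Proposition 1. Choose $\delta$ with $r-4\delta>\rho_a$, and put

$$f=1-r+4\delta,\qquad\gamma=-x-\ln f>0,\qquad m=\lceil4(x+2)/(\gamma\delta)\rceil.$$

Let $h$ be the binary entropy. Choose $\varepsilon>0$ so small that

$$(m+1)h(\varepsilon)\le1,\qquad(m+1)\varepsilon\le\tfrac12,\qquad(2\varepsilon/\delta)|\ln f|\le\gamma/4.$$

Finally choose $\eta>0$ with $\eta+4(m+1)^2\eta\le\delta/2$. The union of the paths in a chain has maximum degree at most $\Delta=3(m+1)\ln N$.

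The first two steps show that almost every path in a chain has an edge used by no other path. The third step uses that edge to charge each fresh path for reaching its destination, even if its trip has been served before.

**Step 1: paths of the same trip.** Call a trip *regular* if its endpoints are at distance at least $(1-\varepsilon)T$, and any two distinct paths of length at most $T$ between them share at most $\varepsilon T$ edges.

Two distinct nodes are joined by at most $K^\ell/N$ paths of length $\ell$ in expectation. So the first condition fails with probability at most $2\Lambda K^{-\varepsilon T}+1/N$.

For the second condition, the first path has weight at most $2\Lambda$. The second path has an edge outside the first. Choose its length, the positions of its shared edges and the position of one unshared edge, in $e^{O(T)}$ ways. Grow it from both ends toward that edge. A shared step has at most two options, an unshared step has weight at most $K$, and the closing edge has weight $p$. The total weight is at most $e^{O(T)}\Lambda^2K^{-\varepsilon T}=e^{-\omega(T)}$.

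By Markov's inequality, whp $G$ is such that a trip is irregular with probability $e^{-\omega(T)}$. The list then contains more than $\eta M$ irregular trips with probability $e^{-\omega(MT)}$.

**Step 2: paths of different trips.** Fix $G$ with maximum degree at most $2K$. Consider families with at most one path of length at most $T$ for each listed trip, whose union has maximum degree at most $\Delta$. Read the paths in order, and call a step a *repeat* if its edge has already appeared.

The trips used, the lengths and the positions of the repeats can be chosen in $e^{O(MT)}$ ways. A path with $j$ repeats has at most $N(2K)^{T-j}\Delta^j$ choices, and it matches its trip with probability $N^{-2}$. So a family with at least $\eta MT$ repeats exists with probability at most

$$e^{O(MT)}(\Delta/K)^{\eta MT}=e^{-\omega(MT)}.$$

Assume there is no such family, and let $\mathcal P$ be the set of distinct (trip, path) pairs in a chain. Let $I$ count the incidences $(P,e)$ with $P\in\mathcal P$ and $e\in P$ such that $e$ also lies on a path of another trip in $\mathcal P$. For each trip, select one of its at most $m+1$ paths uniformly and independently. An incidence survives, together with a path witnessing it, with probability at least $(m+1)^{-2}$. The number of repeats is at least half the number of surviving incidences. Hence

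$$I\le2(m+1)^2\eta MT.$$

Call an edge *private* if it lies on only one member of $\mathcal P$. A path of a regular trip has at least $(1-\varepsilon)T-m\varepsilon T\ge T/2$ edges outside the other paths of that trip. So at most $4(m+1)^2\eta M$ such paths have no private edge. Delete their trips, and the irregular trips, from every plan. This removes at most $\delta M/2$ trips.

In what remains, every path has a private edge and length at least $(1-\varepsilon)T$. For $k\ge1$, the plan $Y_k$ has at least $\delta M/2$ fresh pairs and at least $(r-3\delta)N$ old pairs.

**Step 3: counting what remains.** Fix the list, and record only the paths and their timings. We bound the expected number of these structures in $G(N,p)$, one plan at a time.

First specify whether each listed trip is absent, fresh, or uses its path from a given earlier plan. This costs $e^{O(M)}$. Then specify all timings. A timing omits at most $\varepsilon T$ of the times $1,\dots,T-1$, so this costs at most $e^{h(\varepsilon)MT}$ per plan.

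The old paths and their timings are now known. Let $F_t$ be the set of nodes they leave free at time $t$. For each fresh path in turn, choose the position of a private edge and grow the path from both ends toward it. The private edge has not been used before, so it has weight $p$. The path has weight at most

$$Tp\prod_{i=1}^{\ell-1}\big(p|F_{t_i}|+\Delta\big)\le T\Lambda\prod_{i=1}^{\ell-1}\Big(\frac{|F_{t_i}|}N+\frac\Delta K\Big).\tag{7}$$

In $Y_0$ we treat all paths as fresh, and (7) is at most $e^{(x+o(1))T}$.

For $k\ge1$, the old timings omit at most $\varepsilon TN$ times in total. So there are at most $\varepsilon T/\delta$ times that are omitted by more than $\delta N$ old paths. At every other time, $|F_t|\le fN$. At least $(1-2\varepsilon/\delta)T-1$ factors in (7) are therefore at most $f+o(1)$, and (7) is at most $e^{-\gamma T/2}$.

The expected number of structures is at most

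$$\exp\big\{MT\big[x+(m+1)h(\varepsilon)-m\gamma\delta/4+o(1)\big]\big\}\le e^{-(1-o(1))MT}.$$

Average over the list and apply Markov's inequality. Whp $G$ is such that a structure exists with conditional probability at most $e^{-MT/2}$. Together with Steps 1 and 2, this shows that $G$ is rigid. $\square$

## Appendix B: Networks of fixed degree

We prove Theorem 5. We may take $\varepsilon$ small, and in parts 1 and 2 it suffices to obtain errors $O(\varepsilon)$. Put

$$\theta=\varepsilon^2/100,\qquad\delta=\varepsilon/15,\qquad m=\lceil18/(\delta\varepsilon)\rceil.$$

Then choose, in this order, $a$ large, an integer $L$ large, $\eta$ small and $K$ large. In this appendix $\Lambda_t=K(K-1)^{t-1}/N$ and $\Lambda=\Lambda_T\to e^a$.

We compute expectations over $G$ in the configuration model. Its whp statements transfer to the uniform simple graph [20]. Whp all nontrivial adjacency eigenvalues have modulus at most $3\sqrt K$ [21]. The $B$-step kernel of the nonbacktracking walk on directed edges is then within $O(e^{-cB})$ of the uniform kernel in $L^2$ operator norm, with $c=c(K)>0$ [22, Proposition 3.1].

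In this appendix, a *walk* is nonbacktracking. A *candidate* of a trip is a $T$-step walk between its endpoints, and its *middle edge* is edge number $\lceil T/2\rceil$. There are $\Lambda N^2$ candidates in all. A trip is *proper* if its endpoints are at distance at least $T$, it has at most $L$ candidates, and these have distinct middle edges. Every route of a proper trip is both a candidate and a geodesic.

### 1. Four estimates

**Lemma 4.** *Whp all but a fraction $O(\Lambda/L+\Lambda/K)$ of the $T$-step walks belong to proper trips, and all but a fraction $O(\Lambda/K)$ of the $(T-1)$-step walks are unique geodesics. The implied constants are absolute.*

*Proof.* Expose a uniform walk $W$ with $t\le T$ steps. Whp it is self-avoiding. Any other path of length $s\le t$ between its ends has a last edge outside $W$, say at position $j$, and then follows the final segment of $W$. That edge must reach a prescribed node. So the expected number of these paths is at most $(1+o(1))\sum_{j\le s}\Lambda_j\le2\Lambda_s$.

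This gives the second claim in expectation. It also shows that a $T$-step walk fails to be a geodesic with probability $O(\Lambda/K)$, and is a geodesic with at least $L$ competitors with probability $O(\Lambda/L)$. If a geodesic shares its middle edge with a competitor, one of its halves has a competitor of the same length. This has probability $o(1)$. Counting all the at most $L$ candidates of such trips gives the first claim in expectation.

A switching of two edges affects only the $O(TN)$ pairs joined by a walk of at most $T$ steps through a changed edge. So it changes the number of candidates of proper trips, and the number of unique geodesics of length $T-1$, by $O(TN)$. Concentration for pairings [20, Theorem 2.19] shows that whp both are within $o(N^2)$ of their means. $\square$

In particular, a trip is improper with probability $O(\Lambda^2/L+\Lambda^2/K)$, which is as small as we wish.

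**Lemma 5.** *Let $S_1,\dots,S_{T-1}$ have size at most $zN/T$, where $z\le3a$. Start a random walk uniformly in a set of at least $\xi N$ nodes, with $\xi>0$ fixed. It avoids $S_t$ at every time $t$ with probability at least $e^{-z}-o(1)$, uniformly in $z$ and the sets.*

*Proof.* Let $\alpha_t$ be the probability of avoidance through time $t$, and put $B=\lfloor\sqrt T\rfloor$. The law of the walk always has density at most $1/\xi$, so $\alpha_{t-1}-\alpha_t=O(1/T)$. For $t>B$, ignore the constraints strictly between times $t-B$ and $t$. The mixing bound gives

$$\alpha_{t-1}-\alpha_t\le(z/T)\alpha_{t-B}+O(e^{-cB})\le(z/T)\alpha_{t-1}+o(1/T).$$

Iterate from $\alpha_B=1-o(1)$. $\square$

Take a list of at most $CN/T$ independent trips, where $C$ depends only on $\varepsilon$ and $a$. A node is *heavy* if more than $3\sqrt K$ candidates of proper listed trips visit it. A proper trip and its candidates are *tame* if each of these candidates visits at most $2\eta T$ heavy nodes and has its middle edge on no other candidate of a proper listed trip.

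**Lemma 6.** *Given a constant $C'$, let $K$ be large enough. For every $K$-regular $G$, with probability at least $1-e^{-C'N/T}$, at most $\eta N/T$ proper listed trips are not tame.*

*Proof.* Expose the trips in order. The candidates of the earlier proper trips cover at most $CLN$ edges. They visit at most $2CLN/\sqrt K$ nodes more than $\sqrt K$ times.

The expected number of candidates of the next trip in any given set of walks is $\Lambda$ times the uniform measure of that set. A uniform walk has a uniform middle edge and uniform nodes. So with conditional probability $1-O(K^{-1/2})$, no candidate of the next trip has a covered middle edge or makes more than $\eta T$ visits to those nodes. The implied constant does not depend on $K$.

Repeat this in reverse order. A proper trip that passes both tests is tame, since $L\le\sqrt K$ and its own geodesics can share an edge only at the same position. A binomial tail bound finishes the proof. $\square$

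We count families of distinct tame candidates by exposing the pairing along one member at a time. We use only the properties that a family inherits from tameness. Its members are self-avoiding, have private middle edges, and visit at most $2\eta T$ nodes that lie on more than $3\sqrt K$ members. Together they use at most $2CLN$ half-edges.

**Lemma 7.** *Suppose the next member has prescribed endpoints and must avoid $k\le3n_*$ earlier members that do not collide with each other. The conditional expected number of choices for it is at most*

$$\Lambda\exp(\theta-kT/N).\tag{8}$$

*Proof.* Grow the walk from both ends by uniform nonbacktracking choices of half-edges, and stop if it revisits a node. Then require the two half-edges chosen at the tips to form a new pair, the middle edge. There are $K^2(K-1)^{T-1}$ sequences of choices, and the last pairing has probability at most $1/((K-\sqrt K)N)$. Their product is $\Lambda(1+O(K^{-1/2}))$. It remains to bound the probability that the growth is admissible.

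Call a node *light* if at most $3\sqrt K$ earlier members visit it. Let $s_t$ count the light nodes occupied at time $t$ by the $k$ members. Then $s_t\le k$ and $\sum_ts_t\ge k(T-1-2\eta T)$. A light node has $O(\sqrt K)$ exposed half-edges. So a step from a light node that determines the position at time $t$ causes a collision with conditional probability at least $(1-O(K^{-1/2}))s_t/N$.

The indicator of no collision, multiplied by the exponential of the sum of these bounds, is a supermartingale. An admissible walk makes at most $2\eta T$ steps from nodes that are not light. The growth is therefore admissible with probability at most

$$\exp\big(-(1-4\eta-O(K^{-1/2})-o(1))\,kT/N\big).$$

Since $kT/N\le3a$, this proves (8). $\square$

### 2. Capacity

Whp all but $\varepsilon n_*$ trips are tame. By (8), the expected number of plans of $n=\lceil(2+\varepsilon)n_*\rceil$ tame candidates is at most

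$$2^M\Lambda^ne^{\theta n-n(n-1)T/(2N)}=2^Me^{-(\varepsilon a/2-\theta-o(1))n}\to0.$$

This proves the upper bound in part 1.

For the lower bound, keep $n=\min\{M,\lfloor(2-\varepsilon)n_*\rfloor\}$ trips and put $\mu=\Lambda^ne^{-n^2T/(2N)}$. Let $Z_0$ count the plans that serve all of them if they are all proper, and let $Z_0=0$ otherwise. Given $G$, the mean of $Z_0$ is $\Lambda^n$ times the probability that $n$ independent uniform walks belong to proper trips and do not collide. By Lemmas 4 and 5, whp

$$\mathbb E[Z_0\mid G]\ge\Lambda^n\prod_{i<n}e^{-iT/N-\theta}\ge\mu e^{-\theta n}\ge1.$$

Let $Z$ count the plans that serve exactly $n'=n-\lceil\eta N/T\rceil$ trips, all tame. Since $Z_0\le L^n$, the exceptional event in Lemma 6 contributes negligibly to $\mathbb E[Z_0\mid G]$ when $C'$ is large. Outside that event, $Z\ge Z_0/L^{n-n'}$. Hence $\mathbb E[Z\mid G]\ge\mu e^{-2\theta n}$.

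For the second moment, the two sets of served trips have at most $e^{\theta n}$ choices. If the two plans have $k$ common members, expose these first, then the rest of each plan. By (8),

$$\mathbb EZ^2\le e^{3\theta n}\sum_k\binom nk\Lambda^{2n'-k}\exp\Big(-\frac TN\Big[2\binom{n'}2-\binom k2\Big]\Big)\le\mu^2e^{4\theta n}\Big(1+\frac{e^{(1-\varepsilon/2)a}}\Lambda\Big)^n.$$

For large $a$ this is at most $\mu^2e^{5\theta n}$. Markov's inequality gives $\mathbb E[Z^2\mid G]\le\mu^2e^{6\theta n}$ whp, and so $\mathbb P(Z>0\mid G)\ge e^{-\varepsilon^2n/10}$.

Changing one trip changes the optimum for these $n$ trips by at most one. Given $G$, a deviation of $\varepsilon n/3$ from its mean therefore has probability at most $2e^{-2\varepsilon^2n/9}$. As in Theorem 1, whp $\Theta\ge n'-2\varepsilon n/3\ge(1-\varepsilon)n$.

### 3. The easy phase

Run the priority algorithm on the candidates. A trip has $\Lambda$ of them on average, so [18] gives sensitivity $O(1)$.

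Fix any plan with at most $(1-\varepsilon)n_*$ vehicles, and put $z=(1-\varepsilon)a$. By Lemma 5, from all but $o(N)$ origins at least a fraction $e^{-z}/2$ of the $(T-1)$-step walks are free. By Lemma 4, from all but a fraction $O(\Lambda e^z/K)$ of the origins, at most a fraction $e^{-z}/4$ of these walks fail to be unique geodesics.

Each remaining origin reaches at least $e^{\varepsilon a}N/(5K)$ nodes at time $T-1$. By the expander mixing lemma, at most $45e^{-\varepsilon a}N$ nodes have no neighbor among them. Thus a random trip is blocked with probability at most $\varepsilon$. The argument for (5) shows that the expected number served is at least $\min\{M,(1-\varepsilon)n_*\}-(\varepsilon+o(1))M$. This proves part 2.

### 4. The hard phase

We show that whp $G$ is rigid for the target $n=(1+\varepsilon)n_*$. By Lemmas 4 and 6, except with conditional probability $2e^{-M}$, all but $\delta M/2$ of the $Q$ listed trips are tame. Delete the others from a chain. Each $Y_k$ with $k\ge1$ keeps at least $\delta M/2$ fresh pairs and at least $(1+\varepsilon/2)n_*$ old pairs.

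Specifying which trips are absent, fresh or copied from an earlier plan costs at most $(m+2)^{(m+1)Q}\le e^{C_\varepsilon M}$, where $C_\varepsilon$ depends only on $\varepsilon$. By (8), each member of $Y_0$ contributes at most $e^{a+1}$, and each later fresh member contributes at most $e^{-\varepsilon a/3}$. The expected number of structures is at most

$$\exp\{M[C_\varepsilon+a+1-m\delta\varepsilon a/6]\}\le e^{-2M}$$

for large $a$. By Markov's inequality, whp $G$ is rigid. Lemma 3 now gives part 3. $\square$
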